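# One Private Bit Makes Optimal Correlated Equilibria of Markov Games NEXP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov games of incomplete information (MGIIs) were proposed as a tractable substitute for partially observable stochastic games, to be solved in correlated equilibrium. We prove that approximating their achievable sets is NEXP-hard when correlation comes from private messages that do not depend on the play. Here the incentive tolerance and \(1-\gamma\) are inverse polynomial. Two players, three actions and one unchanging private bit suffice. The Nash achievable sets of the same games can be approximated in polynomial time, so correlation is unconditionally harder. If a mediator may watch the play, the problem is PSPACE-hard with three players and four signals. Finally, if every message is published one stage later, we give a fully polynomial scheme that returns \(\varepsilon\)-equilibria. It allows any number of actions, for a fixed number of players with boundedly many independent signals.

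## Introduction

Mac Dermed, Isbell and Weiss (2011) introduced MGIIs to remove nested beliefs from multi-agent planning. A Markov property on private signals lets one common belief stand in for the history. They let agents coordinate through a shared random variable, without cheap talk, partly because correlated equilibria are usually easier to compute than Nash equilibria. They left open whether the model has an efficient algorithm with an error guarantee.

We answer this question for the achievable set, the set of equilibrium joint-utilities. The answer depends on whether the shared random variable can keep secrets. In all three results, approximation relaxes both utilities and incentives, and running time is measured against the size of the game, \(1/\varepsilon\) and \(1/(1-\gamma)\).

- With private messages that do not depend on the play, the problem is NEXP-hard for two players and one private bit (Theorem 0.0.1).
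- With a mediator that watches the play, it is PSPACE-hard for three players and four signals (Theorem 0.0.2).
- For a fixed number of players with boundedly many independent signals, it takes polynomial time if messages are published after each stage. The same holds for Nash equilibria if the number of actions is also bounded (Theorem 0.0.3).

Thus the first problem becomes polynomial if we remove the private bit, the correlation, or the secrecy of past messages. The lower bounds concern which utilities are achievable. They do not concern finding an arbitrary equilibrium.

## Background: Games, Devices and Achievable Sets

We first define the games and the kinds of correlation that we compare. We then state the computational problem and review earlier work on it.

### Markov Games of Incomplete Information

An MGII is a tuple \(\langle N,A,S,P,R,O,s^{(0)},o^{(0)}\rangle\) with a discount factor \(\gamma<1\). All sets are finite and all numbers are rational.

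- \(N=\{1,\dots,n\}\) lists the players and \(S\) the public states.
- \(A_i(s)\) contains the actions of player \(i\) in state \(s\).
- \(O_i\) contains the private signals of player \(i\).
- \(P(s',o'\mid s,o,a)\) gives the law of the next state and joint-signal.
- \(R(s,o,a)\in[-1,1]^n\) gives the rewards.
- Play starts from the commonly known pair \((s^{(0)},o^{(0)})\).

Players observe and remember the states, the joint-actions and their own signals. Utility is the expected discounted sum of rewards. There is no cheap talk, so a player with a single available action can say nothing.

Signals are *independent* if the transition is given as a product of nonnegative factors,
\[
P(s',o'\mid s,o,a)=\prod_i P_i(s',o_i'\mid s,o_i,a).
\]
In the game without a device, the players' signal histories are then independent given the public history. In particular, the Markov property required of an MGII holds. All our games have independent signals. In our lower bounds only one player has signals at all.

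### Correlation Devices

A *device* draws a finitely valued joint-message \(m^t\) before each stage \(t\) and shows \(m_i^t\) to player \(i\).

- It is *autonomous* if the messages are drawn independently of the game (Forges 1986). Sunspots, noise and secret keys are examples. Messages sent only before play give the correlated equilibria of Aumann (1974).
- It is *watching* if the law of \(m^t\) may depend on the public history as well as on earlier messages.
- A device of either kind is *disclosed* if every \(m_i^{t+1}\) contains all of \(m^t\). Private signals are never disclosed.

A device and a strategy profile form an *\(\varepsilon\)-equilibrium* if no player can raise their expected utility by more than \(\varepsilon\) by changing strategy. The equilibrium is *exact* if \(\varepsilon=0\). Nash equilibria use no device.

### Achievable Sets

**Definition 0.0.1.** An *\(\varepsilon\)-cover* for a class of devices is a finite list of vectors with two properties, in the maximum norm.

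1. Every exact equilibrium utility of the class is within \(\varepsilon\) of a listed vector.
2. Every listed vector is within \(\varepsilon\) of the utility of an \(\varepsilon\)-equilibrium of the class.

For fully observable games, set-valued dynamic programming goes back to Abreu, Pearce and Stacchetti (1990). Murray and Gordon (2007) and MacDermed et al. (2011) developed it for correlated equilibria. Gan and Majumdar (2025) prove polynomial guarantees of this two-sided kind for optimal equilibria with a fixed number of players.

With private signals, Cole and Kocherlakota (2001) give a recursion on beliefs and values. Nayyar et al. (2014) treat common beliefs that do not depend on strategies. Gan et al. (2023) obtain a polynomial algorithm for principal-agent problems in which the hidden state itself is revealed after every stage. Our algorithm lets signals stay hidden forever.

For explicit game trees, optimal correlated equilibrium is NP-hard (von Stengel and Forges 2008). The closest result to ours is by Cheval et al. (2025). They prove it PSPACE-hard in trees with hidden moves and an unbounded number of players, where optimal Nash equilibrium is \(\exists\mathbb R\)-complete. This makes correlation harder than Nash unless those two classes coincide. Our separation is for Markov games with two players and public moves, and it needs no complexity assumption. NEXP-hardness is familiar for general partially observable games (Bernstein et al. 2002), where players accumulate long private observation histories. MGIIs were designed to avoid that difficulty.

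## Correlation with One Private Bit

**Theorem 0.0.1.** *Let \(L\in\mathrm{NEXP}\). From an input \(x\) one can construct in polynomial time a two-player MGII and an \(\varepsilon>0\), with \(1/\varepsilon\) and \(1/(1-\gamma)\) polynomially bounded. Each player has at most three actions per state. The only private signal is one uniform bit, shown to player 2 at the start and never changed. Moreover:*

*(a) If \(x\in L\), then \((1/4,1/4)\) is the utility of an exact equilibrium whose device is autonomous and sends messages only before play.*

*(b) If \(x\notin L\), then every \(\varepsilon\)-equilibrium with an autonomous device has utility in \([-1/100,1/100]^2\). This remains true if the messages may be arbitrarily correlated with the private bit.*

Computing an \(\varepsilon\)-cover for autonomous devices is therefore NEXP-hard. By the time hierarchy theorem, it cannot be done in polynomial time. The last sentence of (b) includes agent-form devices, which send a separate message to each type of player 2.

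The proof stores data in nested beliefs. Player 1's belief about the bit is a number, which encodes one position of a string and the value there. Player 2's belief about that number encodes the whole string, of polynomial length. What player 1 knows about the string is in turn an exponentially large table. We make this table the witness for \(x\).

## Converting a Proof System into an MGII

### Proof Systems

Every language in NEXP has a two-prover one-round proof system with a polynomial-time verifier, perfect completeness and soundness error at most \(1/2\) (Feige and Lovász 1992). Write the verifier as a circuit and treat each answer bit separately. From \(x\) we obtain in polynomial time a Boolean circuit of fan-in at most two with:

- coin inputs \(r_1,\dots,r_\rho\);
- answer inputs \(b_1,\dots,b_Q\);
- for each \(h\le Q\), a list \(X_h\) of wires whose values \(X_h(r)\) depend only on the coins.

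A *table* is a tuple \(F=(F_1,\dots,F_Q)\) of Boolean functions. It is *accepted on \(r\)* if the circuit outputs 1 when \(b_h=F_h(X_h(r))\) for all \(h\). If \(x\in L\), some table is accepted on every \(r\). If \(x\notin L\), every table is accepted on at most half of them.

### The Testing Game

We first build a finite game \(G\) with terminal payoffs.

A *slot* is a pair \(k=(w,\ell)\) of a wire and a bit. The two slots of a wire will hold bits whose exclusive-or is the wire's value. Let \(\nu\) be the number of slots. A *code* is a pair \(j=(k,y)\) of a slot and a bit. Fix a bijection \(c\) from codes to \(\{1/(2\nu),2/(2\nu),\dots,1\}\), and let \(\bar c\) be the average of \(c(j)^2\).

Player 2 knows a uniform sign \(\theta\) and opens the game by announcing a sign \(e\). Public chance moves then select a test. Tests use two routines.

- *Report.* Player 1 spells out a code \(j\) and a sign in binary, which defines \(q=\pm c(j)\). Invalid strings are read as a fixed code. Player 1 then chooses a *nudge* \(d\in\{-1,0,1\}\), and the game ends.
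- *Audit of \((k,y)\).* Player 1 says yes or no. Simultaneously, player 2 passes or *bets*. A report follows.

A *script* is a list of wires. When it is run, player 2 announces one bit per wire, in order. There are three kinds.

- Each gate has a *gate script*, which lists its input and output wires.
- *Query script \(h\)* lists \(X_h\) and then \(b_h\). Simultaneously with the last announcement, player 1 announces an *answer* bit.
- *Coin script \(t\)* lists \(r_1,\dots,r_t\). Simultaneously with the last announcement, player 1 passes or *guesses* its value.

The tests are the following.

- The *baseline test*, numbered 0, is just a report.
- In *slot test \(k\)*, player 2 announces a bit \(y\), and \((k,y)\) is audited.
- Each script has a *complete test*, which runs the script and ends with a report.
- Each script, position and bit \(\ell\) has an *interrupted test*. The script stops after the announcement at that position, say for wire \(w\). Player 2 chooses bits \(y_0,y_1\) whose exclusive-or is that announcement, which is a binary choice. Then \(((w,\ell),y_\ell)\) is audited.

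Let \(M\) be the number of tests. It is polynomial in \(|x|\) and at least \(\max(2,\nu,\rho)\). Chance makes all tests equally likely but reveals its choice gradually. Right after \(e\), it names the baseline, a slot or a script. It reveals an interruption only after the announcement concerned, including at the last position. It reveals \(\ell\) only after \(y_0,y_1\) are chosen.

We insert idle stages to impose the following order in time across the branches:

1. The baseline report is finished before any other test starts.
2. The announcements of the slot tests come before any script starts.
3. All answers in query scripts come before any coin script starts.

A player has a single action whenever no move is specified. A play has a *fault* if any of the following occurs:

- There is a guess, a bet or a nonzero nudge.
- In an audit of \((k,y)\) with reported code \((k',y')\), the yes or no misstates whether \(k'=k\), or else \(k'=k\) and \(y'\ne y\).
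- In the complete test of a gate script, the announcements violate the gate or give the circuit's output the value 0.
- In the complete test of a query script, the answer differs from the last announcement.

Player 2 pays player 1 a transfer \(z\). If there was a guess, \(z=1\) when it matches the simultaneous announcement and \(z=-1\) otherwise. If there was a bet and no guess, \(z=\mathbf 1[\text{yes}]-1/\nu\). In all other cases \(z=0\). Set
\[
\delta=\frac1{30M^3},\qquad \eta=\frac{\delta}{28M^3},\qquad \kappa=\frac{\delta}{7M},\qquad \varepsilon_0=\frac{\kappa\eta^2}{M}.
\]
Let \(\lambda_0=2-M\) and \(\lambda_u=2\) for \(u\neq0\), so these weights average to 1. The payoffs in test \(u\) are
\[
\begin{aligned}
p_1&=z+\kappa\big(2(q+\eta d)\theta-(q+\eta d)^2-\bar c\big),\\
p_2&=-z-\kappa\big(\lambda_uq^2-\bar c+5M\cdot\mathbf 1[\text{fault}]\big).
\end{aligned}
\]
On every play,
\[
|z|\le\mathbf 1[\text{fault}],\qquad |p_1-z|\le\delta,\qquad |p_2+z|\le\delta. \tag{1}
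\]

Several ingredients are borrowed. Player 1 is paid by the quadratic score of Brier (1950). The audit resembles the information checking of Rabin and Ben-Or (1989), and the coin scripts are next-bit tests (Yao 1982). Cheval et al. (2025) also use random spot checks and fair bets to constrain a correlation device.

### An Accepted Table Gives an Equilibrium

**Lemma 0.0.1.** *If \(x\in L\), then \(G\) has an exact equilibrium with payoffs \((0,0)\) whose device is autonomous and sends messages only before play.*

**Proof.** Let \(F\) be accepted on every \(r\). The device draws \(r\) uniformly and evaluates the circuit using \(F\). For each wire \(w\) it draws a uniform pair \(Y_{w,0},Y_{w,1}\) whose exclusive-or is the wire's value. It draws an independent uniform slot \(k^*\) and sets \(j=(k^*,Y_{k^*})\), which is a uniform code. Finally it draws an independent uniform sign \(\chi\), and a sign \(\xi\) with conditional mean \(c(j)\) given all earlier draws. Player 1 receives \((j,\chi\xi)\). Player 2 receives \((Y,\chi)\).

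Player 2 announces \(e=\theta\chi\), announces wire values and slot contents according to \(Y\), and never bets. Player 1 answers queries with \(F\), never guesses, and says yes in an audit of \((k,y)\) exactly when \(k=k^*\). Player 1 reports \(j\) with \(q=e\chi\xi\,c(j)\) and does not nudge. No fault occurs.

The sign \(e\) is independent of the device's draws, and \(\chi\xi\) is independent of \((Y,k^*,\xi)\). Since \(\theta=e(\chi\xi)\xi\), we have
\[
\mathbb E[\theta\mid Y,k^*,\chi\xi,e]=q.
\]
Both expected payoffs are therefore 0.

Consider a deviation by player 1. Apart from chance moves and private randomization, everything player 1 sees is determined by \((Y,k^*,\chi\xi,e)\). So no report and nudge has a higher expected score than \(q\). The coins \(r\) are independent of \((j,\chi\xi,e)\), so every guess has expected transfer 0.

Consider a deviation by player 2. It cannot change \(q^2=c(j)^2\), and faults only cost. At an audit, \(k^*\) is uniform given everything player 2 has seen. So every bet has expected transfer 0. ∎

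### An Equilibrium Gives an Accepted Table

**Lemma 0.0.2.** *Let \(\theta\) and the messages have any joint law, provided they are drawn independently of the public chance moves and without regard to the actions. If \(G\) has an \(\varepsilon_0\)-equilibrium with \(\mathbb E[p_1+p_2]\ge-\varepsilon_0\), then \(x\in L\).*

**Proof.** By Kuhn's theorem we may let each player privately draw a pure strategy at the start. We count that draw as part of the player's first message. Let \(\omega\) consist of \(\theta\) and all messages.

Given \(\omega\), the play in every test is determined. So all \(M\) plays are random variables on one probability space, and expected payoffs are averages over the tests. Two tests have the same play until chance distinguishes them. Write \(j_u,q_u\) for the report in test \(u\), and \(f_u\) for the probability of a fault there. Let \(f=\sum_u f_u\).

Let \(Y_k\) be player 2's announcement in slot test \(k\). Let \(F_h(X)\) be the answer that player 1 would give in query script \(h\) after the announcements \(X\). Each of \(q_0\), \(Y\) and \(F\) is determined by \(e\) and by its owner's private information at the relevant stage. The order in time therefore gives three facts:

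- Player 1 knows \(q_0\) during every other test.
- Player 2 knows \(Y\) during every script.
- Player 1 knows the whole table \(F\) during every coin script.

*Step 1: player 1 reports the same code in all tests.* Let \(\mu_u\) be the conditional mean of \(\theta\) given player 1's information at the nudge in test \(u\). Put \(g_u=\mathbb E|\mu_u-q_u|\).

The nudge contributes \(\kappa(2\eta d(\theta-q_u)-\eta^2d^2)\) to \(p_1\). In equilibrium the mean of this term is at most \(4\kappa\eta f_u\). Choosing \(d=\operatorname{sign}(\mu_u-q_u)\) makes it at least \(\kappa(2\eta g_u-\eta^2)\). The gain within one test is at most \(M\varepsilon_0=\kappa\eta^2\), so
\[
g_u\le 2f_u+\eta. \tag{2}
\]

Player 1 knows both \(q_u\) and \(q_0\) at the nudge in test \(u\), and both lie in \([-1,1]\). Hence
\[
\mathbb E[2q_u\theta-q_u^2]\le \mathbb E q_u^2+2g_u
\]
and
\[
\begin{aligned}
\mathbb E(q_u-q_0)^2&=\mathbb Eq_u^2-\mathbb Eq_0^2+2\mathbb E[q_0(q_0-\theta)]+2\mathbb E[q_0(\theta-q_u)]\\
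&\le \mathbb Eq_u^2-\mathbb Eq_0^2+2g_0+2g_u .
\end{aligned}
\]
Let \(V=\sum_u\mathbb E(q_u-q_0)^2\). Transfers cancel in \(p_1+p_2\). The assumption on total payoff, the last two bounds and (2) give
\[
\begin{aligned}
-\eta^2\le\frac M\kappa\,\mathbb E[p_1+p_2]
&\le\sum_{u\ne0}(\mathbb Eq_0^2-\mathbb Eq_u^2)+2\sum_ug_u+4\eta f-5Mf\\
&\le -V+2Mg_0+4\sum_{u\neq0}g_u+f-5Mf\\
&\le -V-(M-1)f+6M\eta .
\end{aligned}
\]
Thus \(V+f\le7M\eta\). If \(j_u\ne j_0\), then \(|q_u-q_0|\ge1/(2\nu)\). Let \(B\) be the event that some test has a fault or some \(j_u\) differs from \(j_0\). Then
\[
\Pr[B]\le f+4\nu^2V\le28M^3\eta=\delta .
\]
By (1), each player's expected payoff in each test is at most \(2\delta\).

*Step 2: player 2 announces the same string in all tests.* Fix an interrupted test \(u\), which audits a pair \((k,y)\). Let \(D_u\) be the event \(y\neq Y_k\). Player 2 knows at the audit whether \(D_u\) holds.

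On \(D_u\setminus B\), player 1 says no. Indeed, the code \(j_0\) is reported without fault both in test \(u\) and in slot test \(k\). If its slot were \(k\), its bit would equal both \(y\) and \(Y_k\).

Let player 2 deviate in test \(u\) by betting exactly on \(D_u\). This does not affect the simultaneous yes or no. Outside \(B\) there has been no guess, so player 2 receives the transfer \(\mathbf 1[D_u]/\nu\). By (1), the deviation earns at least \(\Pr[D_u\setminus B]/\nu-2\delta\) in this test. The gain is at most \(M\varepsilon_0\le\delta\), so
\[
\Pr[D_u\setminus B]\le5\nu\delta.
\]
Let \(B'\) be the union of \(B\) and all the \(D_u\). Then \(\Pr[B']\le6M^2\delta\).

Put \(Z_w=Y_{w,0}\oplus Y_{w,1}\). Consider an announcement for wire \(w\) in any script. The two tests interrupted there share the pair \(y_0,y_1\), and outside \(B'\) this pair is \(Y_{w,0},Y_{w,1}\). The announcement therefore equals \(Z_w\), in every test that reaches it.

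Let \(\hat r\) be the values that \(Z\) gives the coin inputs. Outside \(B'\), the complete gate tests show that \(Z\) is an evaluation of the circuit with output 1. The complete query tests show that \(Z_{b_h}=F_h(X_h(\hat r))\). Hence
\[
\Pr[F\text{ is accepted on }\hat r]\ge1-6M^2\delta. \tag{3}
\]

*Step 3: the coins are nearly uniform given the table.* Put
\[
\beta_t=\mathbb E\,\big|\Pr[\hat r_t=1\mid F,\hat r_1,\dots,\hat r_{t-1}]-\tfrac12\big|.
\]
The best predictor of \(\hat r_t\) from these data is correct with probability \(1/2+\beta_t\). Let player 1 deviate in coin script \(t\) by always guessing with this predictor, applied to \(F\) and the earlier announcements.

Three tests reach this guess. In each, the announcements are unaffected, and outside \(B'\) they equal \(\hat r_1,\dots,\hat r_t\). The guess alone determines \(z\). So the deviation earns at least \(2\beta_t-2\Pr[B']-\delta\) in each of the three tests, against at most \(2\delta\) in equilibrium. It follows that \(2\beta_t\le12M^2\delta+4\delta\), and so \(\beta_t\le7M^2\delta\).

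Replace the bits of \(\hat r\) by fresh uniform bits, one at a time, starting from the last. Replacing bit \(t\) changes the joint law with \(F\) by \(\beta_t\) in total variation. By (3), \(F\) is accepted on an independent uniform string with probability at least
\[
1-6M^2\delta-7M^3\delta\ge 1-\tfrac{13}{30}>\tfrac12 .
\]
Some fixed table does at least as well, so \(x\in L\). ∎

### Widening the Gap

**Proof of Theorem 0.0.1.** After \(\theta\) is drawn, the players choose simultaneously whether to enter.

- If both enter, they play \(G\) with 1 added to each payoff.
- If exactly one enters, that player gets \(-1\) and the other gets 1.
- If neither enters, both get 0.

Suppose \(x\in L\). Let both players enter and follow Lemma 0.0.1. Each gets 1, which is also the payoff from staying out. This is an exact equilibrium.

Suppose \(x\notin L\), and take an \(\varepsilon_1\)-equilibrium with \(\varepsilon_1=\varepsilon_0/400\). Absorb private randomization into the messages as before. Let \(\pi\) be the probability that both enter and \(\pi'\) the probability that exactly one does. Let \(\bar p\) be the mean of \(p_1+p_2\) given that both enter, taken as 0 if \(\pi=0\). Adding the two players' gains from always staying out gives
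\[
\pi'-\pi\bar p\le2\varepsilon_1. \tag{4}
\]

Conditioning on joint entry only changes the joint law of \(\theta\) and the messages. If \(\pi>0\), the continuation is an \((\varepsilon_1/\pi)\)-equilibrium of \(G\) under that law. If \(\pi\ge1/200\), it is an \(\varepsilon_0\)-equilibrium, and (4) gives \(\bar p\ge-\varepsilon_0\). This contradicts Lemma 0.0.2. So \(\pi<1/200\). Since \(|\bar p|\le2\delta\), (4) also gives \(\pi'\le1/100\). All payoffs lie in \([-3,3]\), so each expected payoff has absolute value at most \(3\pi+\pi'<1/25\).

It remains to write the game as an MGII. The public state records:

- the stage, the entry decisions, and what chance has revealed about the test;
- the last three announcements and a constant number of other moves;
- the part of the report spelled so far.

A report has logarithmically many bits, so there are polynomially many states. The first transition draws \(\theta\) as player 2's signal, and later transitions preserve it.

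Pad all plays to end at one stage \(T\), followed by an absorbing state with no reward. Set \(\gamma=1-1/(4T)\), so that \(\gamma^T\ge3/4\). At stage \(T\), pay the terminal payoff divided by \(4\gamma^T\). Rewards then lie in \([-1,1]\), and utilities are one quarter of the payoffs above. Take \(\varepsilon=\varepsilon_1/4\). ∎

## Mediators That Watch the Play

Lemma 0.0.2 uses the fact that the device does not know which test is running. A watching mediator escapes that argument, but it faces a different obstacle.

**Theorem 0.0.2.** *Consider three-player MGIIs with at most two actions per player and state, in which one player has four signals and the others have no private information. Let \(1/\varepsilon\) and \(1/(1-\gamma)\) be given in unary. It is PSPACE-hard to distinguish the following cases.*

*(a) Some exact equilibrium with messages sent only before play has total utility at least \(2\varepsilon\).*

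*(b) Every \(\varepsilon\)-equilibrium with a watching device has total utility at most \(\varepsilon\).*

**Proof.** We adapt the hidden-clause reduction of Papadimitriou and Tsitsiklis (1987), storing the clause in a belief. Take a quantified Boolean formula in prenex conjunctive normal form with \(K\) variables. By repeating clauses, assume it has \(C=2^\ell\ge2\) clauses, indexed by \(j\in\{\pm1\}^\ell\). Terminal payoffs will be \((w,w,-w)\), with total \(w\).

The first phase has \(\ell\) rounds. In round \(t\), player 1's signal is a pair of signs \((j_t,\theta_t)\). The sign \(j_t\) is fresh and uniform. The sign \(\theta_t\) has conditional mean \(j_t/4+\theta_{t-1}/2\), where \(\theta_0\) is read as 0. Player 1 announces a sign. Then, with probability \(1/2\), the game ends in a check: player 2 names \(j_t\), and \(w\) is 0 if this is correct and \(-1\) otherwise.

Every signal path has probability at least \(16^{-\ell}=C^{-4}\). Each check occurs with probability at least \(1/C\), and the second phase is reached with probability \(1/C\). The numbers
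\[
\mu(j)=\mathbb E[\theta_\ell\mid j]=\tfrac14\sum_t2^{t-\ell}j_t
\]
lie in \([-1/2,1/2]\) and are at least \(1/C\) apart.

In the second phase the signal is frozen. The variables are set in order, the existential ones by player 3 and the universal ones by player 2. After each variable, player 2 withdraws or stays. Staying triggers an inspection with probability \(1/(2K)\). The phase ends at a withdrawal, at an inspection, or by *survival* of all \(K\) rounds. Player 2 then spells out a clause \(j'\), and
\[
w=\frac1{2C^5}\Big(2\mu(j')\theta_\ell-\mu(j')^2-\mathbb E\mu(j)^2+\frac b{C^2}\Big).
\]
Here \(b=1/(2K)\) on survival, \(b=-1\) on an inspection at which the latest assignment satisfies clause \(j'\), and \(b=0\) otherwise. In this phase \(|w|\le C^{-5}\).

*Suppose the formula is true.* Let player 3 ignore all messages and play a winning strategy for the formula. We claim that \(\mathbb Ew\le0\). Fix the randomness of the device and of players 1 and 2. Their strategies become pure, and player 2's depends only on the public history.

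If some signal path fails some check, the expected loss is at least \(C^{-5}\), and the claim follows. Otherwise the announcements determine \(j\). There are \(2^\ell\) announcement strings and \(2^\ell\) values of \(j\), so this correspondence is a bijection. Player 2's conditional mean of \(\theta_\ell\) is therefore exactly \(\mu(j)\).

Naming \(j'\ne j\) lowers the expected quadratic score by at least \(C^{-2}\) and raises \(b\) by at most 1. So we may assume \(j'=j\), and it suffices to show \(\mathbb Eb\le0\). Survival requires staying in the round where clause \(j\) is first satisfied. Given such a stay, \(b=-1\) with probability at least \(1/(2K)\), and \(b\le1/(2K)\) otherwise. This proves the claim. Player 3 can thus secure 0, so every \(\varepsilon\)-equilibrium has total utility at most \(\varepsilon\).

*Suppose the formula is false.* Give players 1 and 2 a shared key of \(\ell\) uniform signs. Player 1 announces \(j_t\) times the \(t\)-th key sign. Player 2 decodes, answers checks correctly, and follows a winning universal strategy. Player 2 withdraws as soon as clause \(j\) is satisfied, and always names \(j\). Then \(b\ge0\).

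Fix a pure strategy of player 3. The assignment that would result from survival depends only on the announcements, so it is independent of \(j\). It violates clause \(j\) with probability at least \(1/C\). Inspection is avoided with probability at least \(1/2\). Hence \(\mathbb Ew\ge g\), where \(g=1/(8KC^9)\).

Consider the zero-sum matrix game in which one side picks a pair of pure strategies for players 1 and 2, and the other picks a pure strategy for player 3. Its value is at least \(g\). Let a device draw from optimal mixtures for the two sides, independently, and tell each player their own strategy. This is an exact equilibrium, because every pair drawn is a best joint response to player 3's mixture, and every strategy drawn for player 3 is a best response to the mixture of pairs.

The game has polynomially many public states. Introduce discounting as in the previous proof, which divides payoffs by 4, and take \(\varepsilon=g/8\). ∎

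## Solving an MGII with a Disclosed Device

The belief game of Mac Dermed, Isbell and Weiss updates its common belief using the whole profile of mixed actions. When a device has drawn that profile, this update treats the draw as public. We now make that assumption explicit and obtain an error guarantee.

**Theorem 0.0.3.** *Fix the number of players and a bound on the number of signals per player. For MGIIs with independent signals, the following can be computed in time polynomial in the input length, \(1/\varepsilon\) and \(1/(1-\gamma)\).*

*(a) An \(\varepsilon\)-cover for disclosed devices, whether autonomous or watching. Each listed vector comes with an \(\varepsilon\)-equilibrium of polynomial description whose device is autonomous and disclosed.*

*(b) An \(\varepsilon\)-cover for Nash equilibria, if the number of actions per state is also bounded.*

Assume \(\varepsilon\le1\). Truncate the game after \(T\) stages, where \(T\) is polynomial and \(\gamma^T/(1-\gamma)\le\varepsilon/8\). Consider the remainder of the game from stage \(t\) and state \(s\), with signals drawn from a product belief \(\tau=(\tau_i)\). A *plan* is a disclosed device with a strategy profile. Its *summary* at \(\tau\) is the vector \((v,d)\), where:

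- \(v_i\) is the utility of player \(i\);
- \(d_i(o_i)\) is the best-response value of player \(i\) when starting with signal \(o_i\).

Carrying a value for every type is in the spirit of Fernandes and Phelan (2000). Summaries have bounded dimension \(D=n+\sum_i|O_i|\). The value \(d_i\) does not depend on \(\tau_i\). For a fixed plan, moving from \(\tau\) to \(\tilde\tau\) changes each coordinate by at most \(T\sum_i\|\tau_i-\tilde\tau_i\|_1\).

A *prescription* \(\sigma_i\) maps signals to mixed actions. Given prescriptions \(\sigma\), a joint-action \(a\) and a next state \(s'\), put
\[
w_i(o_i')=\sum_{o_i}\tau_i(o_i)\sigma_i(a_i\mid o_i)P_i(s',o_i'\mid s,o_i,a).
\]
Let \(|w_i|\) be its total mass, and let \(\tau_i'=w_i/|w_i|\). If the mass is zero, let \(\tau_i'\) be uniform.

A plan is *staged* if it has the following form. The device draws \(m\), which may include a part that nobody sees until disclosure. Player \(i\) plays a prescription determined by \(m_i\). The players then follow a continuation plan determined by \((m,a,s')\), which does not use their old signals. Write \((v',d')\) for the summary of that continuation at \(\tau'\).

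**Lemma 0.0.3.** *At any given \(\tau\), every plan has the same summary as some staged plan. If the first uses no device, neither does the second. The summary of a staged plan is*
\[
v_i=\mathbb E_m\Big[\sum_{o,a}\tau(o)\sigma(a\mid o)R_i(s,o,a)+\gamma\sum_{a,s'}\Big(\prod_j|w_j|\Big)v_i'\Big], \tag{5}
\]
\[
\begin{aligned}
d_i(o_i)=\mathbb E_{m_i}\max_{a_i}\mathbb E_{m\mid m_i}\Big[&\sum_{o_{-i},a_{-i}}\tau_{-i}(o_{-i})\sigma_{-i}(a_{-i}\mid o_{-i})R_i(s,o,a)\\
&+\gamma\sum_{a_{-i},s',o_i'}\Big(\prod_{j\ne i}|w_j|\Big)P_i(s',o_i'\mid s,o_i,a)\,d_i'(o_i')\Big].
\end{aligned}\tag{6}
\]

**Proof.** Given \((m,a,s')\), the pairs \((o_j,o_j')\) are independent across players, with weights
\[
\tau_j(o_j)\sigma_j(a_j\mid o_j)P_j(s',o_j'\mid s,o_j,a).
\]
The law of the pairs with \(j\ne i\) stays the same if player \(i\) deviates, or if we condition on player \(i\)'s signals.

Let each player \(j\) discard \(o_j\) and privately resample it from these weights given \(o_j'\), arbitrarily if they all vanish. The player then continues with the original strategy. This changes neither the law of future play nor the problem faced by a deviator, and the resulting plan is staged. Since \(m\) is disclosed, a deviator's best continuation value is \(d_i'(o_i')\). Conditioning on the first stage gives (5) and (6). ∎

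Write \((v,d)\preceq_\alpha(\tilde v,\tilde d)\) if \(|v-\tilde v|\le\alpha\) and \(d\le\tilde d+\alpha\) in every coordinate. Errors add along chains of this relation. Inside each bracket of (5) and (6), the continuation coordinates have nonnegative weights summing to \(\gamma\). So these formulas preserve \(\preceq_\alpha\).

**Proof of Theorem 0.0.3.** Let \(1/\delta=\lceil32T^2/\varepsilon\rceil\). A *grid belief* has probabilities that are multiples of \(\delta/D\). Every product belief is within \(\delta\) of a grid belief in the distance above. A *grid prescription* has probabilities on the same grid and uses at most \(|O_i|\) actions in total. There are polynomially many of each.

Let \(\alpha_t=4T\delta(T-t)\). For each \(t\), \(s\) and grid belief \(\tau\), we compute a list \(H_t(s,\tau)\) of points of \(\delta\mathbb Z^D\cap[-(T-t),T-t]^D\) such that:

1. Each entry \(y\) is stored with a plan whose summary \(x\) at \(\tau\) satisfies \(x\preceq_{\alpha_t}y\).
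2. For each plan with summary \(x\) at \(\tau\), some entry \(y\) satisfies \(y\preceq_{\alpha_t}x\).

We start with \(H_T=\{0\}\) and work backward.

*The backup.* Introduce a distribution \(\mu(\sigma)\) over profiles of grid prescriptions. For each \((\sigma,a,s')\), round \(\tau'\) to a grid belief \(\hat\tau'\). Introduce weights \(\mu(\sigma,a,s',y)\ge0\) for \(y\in H_{t+1}(s',\hat\tau')\), summing to \(\mu(\sigma)\).

These variables describe a first stage in which \(m_i=\sigma_i\) and the unseen part of \(m\) selects an entry \(y\) for every \((a,s')\). Substituting the selected entries for \((v',d')\) in (5) and (6) gives a vector \(g(\mu)\). Its \(v\)-coordinates are linear in \(\mu\). Each \(d\)-coordinate is a sum over \(\sigma_i\) of maxima of linear functions.

For a grid point \(y^*\), the condition \(g(\mu)\preceq_\delta y^*\) is therefore a linear feasibility problem of polynomial size. We put \(y^*\) in \(H_t(s,\tau)\) when it is feasible, and store a solution.

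*Property 1.* Play the stored first stage, followed by the plans stored with the selected entries. Evaluating those plans at \(\tau'\) instead of \(\hat\tau'\) costs at most \(T\delta\). The total error is at most \(\alpha_{t+1}+T\delta+\delta\le\alpha_t\).

*Property 2.* Take any plan, staged by Lemma 0.0.3. We modify its first stage and keep its continuation plans.

First we make prescriptions sparse. For a prescription \(\sigma_i\), consider the vectors \(c\ge0\), indexed by the actions that it uses, with
\[
\sum_{a_i}c(a_i)\sigma_i(a_i\mid o_i)=1\quad\text{for all }o_i .
\]
They form a bounded polytope containing the all-ones vector. Each vertex has at most \(|O_i|\) nonzero coordinates. Let the device draw a vertex from a distribution whose mean is the all-ones vector, independently across players given \(m\). It then prescribes \(c(a_i)\sigma_i(a_i\mid o_i)\).

This multiplies \(w_i\) by a scalar, so it preserves \(\tau_i'\) whenever the new mass is positive. Terms of zero mass do not contribute, and \(d_i'\) does not depend on \(\tau_i'\). The scalars have mean one, and a player's own draw reveals nothing further about the other messages. Hence (5) and (6) are unchanged.

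Next round each sparse prescription to a grid prescription. For every joint-signal, the law of the joint-action moves by at most \(\delta\) in \(\ell_1\). The same holds against any fixed deviation, so the summary moves by at most \(T\delta\).

Now tell each player only the rounded prescription, withholding the rest of \(m\) until disclosure. This preserves (5) and cannot increase (6).

Finally replace each continuation summary by an entry of \(H_{t+1}(s',\hat\tau')\), at a cost of \(T\delta+\alpha_{t+1}\). We obtain weights \(\mu\) with \(g(\mu)\preceq_{\alpha_{t+1}+2T\delta}x\). A grid point nearest to \(g(\mu)\) is listed, and it satisfies property 2.

*The output.* The initial belief is a point mass, so it is on the grid, and \(\alpha_0\le\varepsilon/8\). List the \(v\)-parts of the initial entries that satisfy
\[
d_i(o_i^{(0)})\le v_i+\varepsilon/2\quad\text{for all }i.
\]
Truncation and approximation together cost at most \(\varepsilon/4\) per coordinate. By property 2, every exact equilibrium has a nearby entry that passes this test. By property 1, every passing entry has a nearby plan that is an \(\varepsilon\)-equilibrium, when extended arbitrarily beyond \(T\).

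To make the device autonomous, let it perform at stage \(t\) one independent draw for every entry of every stage-\(t\) list. It sends each player that player's prescriptions, and discloses all the draws at the next stage. The players track the current entry from public information. The other draws are independent noise. This proves (a).

For (b), use plans without a device. Skip sparsification and enumerate all prescription profiles with probabilities on the grid, of which there are polynomially many. For each profile we must choose one entry per pair \((a,s')\).

The brackets in (5) and (6), one for each \(i\) and one for each \((i,o_i,a_i)\), form a vector of bounded dimension. Each choice adds one term to this vector. Round each term to multiples of \(\delta\) divided by the number of pairs \((a,s')\). The usual subset-sum dynamic program then lists all attainable rounded sums in polynomial time, each with a witness. Take the maxima in (6) and store the nearest grid points. The extra error is at most \(\delta\), which \(\alpha_t\) allows. The rest of the proof is unchanged. ∎

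When there are no private signals, disclosure loses no equilibrium utility, by a standard argument (compare Solan 2001). At each public history, recommend a joint-action with its conditional law in the given equilibrium, and disclose it afterward. After a deviation, let the others jointly hold the deviator to the value of the zero-sum game against them. The deviator could have secured as much in the original equilibrium by switching to a maxmin strategy. Part (a) therefore covers all devices in that case, while Theorem 0.0.1 shows that one private bit already rules out a polynomial algorithm.

## Conclusion

With a fixed number of players and boundedly many independent signals, MGIIs have an efficient algorithm with an error guarantee when the correlation device publishes its messages after each stage. Without disclosure, the device can rebuild the nested beliefs that the Markov property was meant to remove. For autonomous devices, one private bit makes the achievable set NEXP-hard to approximate, in games whose Nash achievable set can be approximated in polynomial time.

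We have not proved matching upper bounds for the two hardness results. Both use an inverse-polynomial incentive tolerance and a discount factor that depends on the input. The complexity at constant tolerance, with utilities normalized to a bounded range, remains open.
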